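\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Expectations and Minimizations Form a Strict Hierarchy\\ in Nested Compositional Bi-level Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic composition of two functions can be rewritten as a bi-level problem. We ask whether the nested compositional bi-level problems of Chen, Balasubramanian and Ghadimi can be flattened in the same way. We answer this for all objectives built from a sequence of expectations and strongly convex minimizations. Under the standard smoothness assumptions, one sequence can reformulate another if and only if it is obtained by inserting stages and replacing expectations by minimizations, one for one. This holds even when the reformulation may use any finite dimensions and any mini-batch size. In particular, every additional level of nesting gives new problems, and three-level compositions are not bi-level problems in general. The smoothness hypothesis is sharp. With two samples, a single lower level with a Lipschitz gradient absorbs any number of bounded levels, whereas a lower level with an equicontinuous Hessian cannot in general absorb two. The proof uses the Borsuk--Ulam theorem to construct a short loop around which a gradient field would have nonzero circulation.
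\end{abstract}

\section{Introduction}\label{sec:intro}
Chen, Balasubramanian and Ghadimi \cite{CBG} introduced the nested compositional bi-level problem
\begin{equation}\label{eq:problem}
\min_{x\in X}\ \Phi(x):=f_1\circ\dots\circ f_T(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\R^q}g(x,y),
\end{equation}
where $f_i=\E[F_i(\cdot\,;\xi_i)]$ and $g=\E[G(\cdot,\cdot\,;\zeta)]$. Each $f_i$ is Lipschitz with a Lipschitz Jacobian. The function $g$ is strongly convex in $y$, with a Lipschitz gradient and Hessian. The case $T=1$ is standard stochastic bi-level optimization. We ask whether larger values of $T$ give new problems, or only new descriptions of old ones.

\textbf{Motivation.} There is a good reason to suspect the latter. Every expectation is a minimizer:
\begin{equation}\label{eq:trick}
\E[F(u;\xi)]=\argmin_y\ \E\big[\tfrac12\|y\|^2-\ip{y}{F(u;\xi)}\big].
\end{equation}
This identity is why two-level compositional optimization is treated as a special case of bi-level optimization \cite{CSY}. One would like to go further and collect all intermediate values of \eqref{eq:problem} in one long lower-level variable. Guarantees for bi-level algorithms would then transfer to \eqref{eq:problem} without further analysis.

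For a single known distribution the question is empty, because $\Phi$ is then a known function. We therefore require that the integrands of a reformulation do not depend on the unknown distribution. They may depend in any way on a finite batch of samples. In particular, they may evaluate or differentiate the sampled functions at any points.

\textbf{Sources of difficulty.} Two natural approaches to an impossibility proof fail. The first is to count equations or derivatives. The equations defining all intermediate values can be stacked, as is classical for sequential estimators \cite{Newey}. With rapidly decreasing weights they form a single strongly monotone stochastic equation, with no loss of smoothness. Any obstruction must therefore use the fact that a lower-level optimality condition is a \emph{gradient} equation.

The second approach uses the convexity of the set of distributions that share a minimizer. This requires the expected loss to be affine in the distribution. Mini-batches make it a polynomial of higher degree, and so do the independent samples at different levels assumed in \cite{CBG}. The difference matters: we show that two samples flatten \eqref{eq:problem} completely if the $f_i$ are bounded and one derivative may be lost.

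\textbf{Related Works.} Algorithms have been developed for stochastic bi-level problems \cite{GW,CSY,CXB}, for nested compositions \cite{YWF,BGN,Jiang}, and for chains of implicitly defined maps \cite{WM}. These works study convergence rates. We know of no earlier classification of the reformulations between these classes.

The closest results come from property elicitation, which asks which statistics are functions of the minimizer of an expected loss \cite{FK15,FK21}. Fissler and Ziegel \cite{FZ} raised the question of whether statistics that can be elicited in succession can be elicited jointly. Jia \cite{Jia} recently proved that the $n$-th central moment, which is defined by two equations, needs an identifiable minimizer of dimension $n$. That theorem concerns one minimization and one observation. Casalaina-Martin, Frongillo, Morgan and Waggoner \cite{CFMW} introduced elicitation with several observations, and showed that $n$ observations bring this dimension down to one. Their geometric lower bounds for such losses concern scalar minimizers. Table~\ref{tab} compares the settings.

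We borrow three ideas. The observation that level sets are cut out by polynomials comes from \cite{CFMW}. The use of integrability of the first-order condition is known as Osband's principle \cite{FZ}. Our hard instance and stage-by-stage adversary are modeled on pointer chasing in communication complexity \cite{NW}.

Our contributions are as follows.
\begin{itemize}
\item We determine exactly which sequences of expectations and minimizations can reformulate which others (Theorem~\ref{thm:main}). Identity \eqref{eq:trick} turns out to be the only general way to change the type of a stage, and stages cannot be merged or reordered. Approximate reformulations cannot avoid this with bounded parameters (Corollary~\ref{cor:approx}).
\item We locate the exact smoothness threshold. For each $r\ge2$, any number of bounded $C^{r-1,1}$ levels can be absorbed by one $C^{r-1,1}$ lower level (Theorem~\ref{thm:collapse}). A uniformly $C^r$ lower level cannot in general absorb two.
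\item We show that the same threshold holds for the mean--semideviation risk used in \cite{CBG} for robust feature learning (Corollary~\ref{cor:risk}).
\end{itemize}
Section~\ref{sec:prelim} defines the model and the hard instance. Section~\ref{sec:main} contains the main theorems and their proofs, and Section~\ref{sec:robust} treats robust feature learning.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Lower bound & Stages of the reformulation & Batch size & Dimensions excluded\\ \hline
\cite{CFMW} & one minimization & any & $1$\\ \hline
\cite{Jia} & one minimization & $1$ & below $n$, for the $n$-th central moment\\ \hline
Theorem~\ref{thm:main} & any number, of both types & any & all finite\\ \hline
\end{tabular}
\caption{Impossibility results for reformulation by minimization. The hypotheses differ: the first two rows assume identifiability, and the first also assumes that the minimizer and the map applied to it are smooth. Ours assumes smooth, strongly convex losses. Theorem~\ref{thm:collapse} shows that a smoothness assumption is necessary for our result.}
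\label{tab}
\end{table}

\section{Preliminaries and Methodology}\label{sec:prelim}
We consider $N$ independent noise sources with values in $[0,1]$. Let $\cP$ be the set of tuples $P=(P_1,\dots,P_N)$ of continuous, strictly positive probability densities. It is an open convex subset of a closed affine subspace of the Banach space $\mathbb B=C[0,1]^N$. Its space of directions is $V=V_1\oplus\dots\oplus V_N$, where $V_i$ perturbs only $P_i$. We identify $V_i$ with $\{\nu\in C[0,1]:\int\nu=0\}$ and write $\|\nu\|_1=\int|\nu|$. A \emph{batch of size $b$} consists of $b$ independent draws from each source. Restricting attention to this family strengthens our negative results. The positive results hold for any noise.

A \emph{pattern} is a word $w=w_1\cdots w_n$ in the letters $\sE$ (expectation) and $\sA$ (argmin). A \emph{chain} with pattern $w$ starts from $u_0=x$ and computes
\[
u_j=f_j(u_{j-1};P)\quad\text{if }w_j=\sE,\qquad
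u_j=\argmin_y g_j(u_{j-1},y;P)\quad\text{if }w_j=\sA.
\]
The $u_j$ have arbitrary finite dimensions, and the objective is the scalar $\Phi_P(x)=u_n$. Unlike in \eqref{eq:problem}, stages are numbered from the inside out. Either kind of stage can append a copy of its input to its output. Hence \eqref{eq:problem} has pattern $\sA\sE^T$, standard bi-level problems have pattern $\sA\sE$, and nested compositions have pattern $\sE^T$.

A chain with objective $\tilde\Phi$ \emph{reformulates} a chain with objective $\Phi$ if $\tilde\Phi_P-\Phi_P$ is constant on $X$ for every $P\in\cP$. The constant may depend on $P$.

\begin{assumption}\label{as:batch}
For some $b$, each $f_j(u;P)$ and $g_j(u,y;P)$ is the expectation of a function of a batch of size $b$. For fixed $u$ and $y$, this function is bounded, Borel, and independent of $P$.
\end{assumption}

A map has \emph{order $r$} if it and its derivatives up to order $r-1$ are Lipschitz, with constants independent of $P$.

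\begin{assumption}[order $r$]\label{as:order}
Each $f_j$ has order $r$ in $u$. Each $g_j$ is strongly convex in $y$, uniformly in $u$ and $P$, and $\nabla_yg_j$ has order $r$ in $(u,y)$.
\end{assumption}

For $r=2$ these are the smoothness assumptions of \cite{CBG}, except that we impose nothing on $\nabla_xg$ and $\nabla^2_{xx}g$, which do not enter the hypergradient. Our negative result requires much less of the reformulation. Call a bounded function on $\cP$ a \emph{polynomial of degree at most $d$} if, for every finite-dimensional subspace $W\subset\mathbb B$, it agrees on $\cP\cap W$ with such a polynomial on $W$.

\begin{assumption}[weak order $r$]\label{as:weak}
For some $d\ge1$, all $f_j(u;\cdot)$ and $g_j(u,y;\cdot)$ are polynomials of degree at most $d$. For each fixed $u$, the functions $g_j(u,\cdot\,;P)$ are strongly convex and $C^r$. On every ball, they and their derivatives up to order $r$ are bounded and equicontinuous, uniformly in $P$.
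\end{assumption}

Assumptions~\ref{as:batch} and~\ref{as:order} imply Assumption~\ref{as:weak} with $d=Nb$. Here the gradients are locally bounded uniformly in $P$ because they are uniformly Lipschitz and the values at each point are bounded. Assumption~\ref{as:weak} does not even require continuity in $u$.

We write $w\preceq v$ if $v$ is obtained from $w$ by inserting letters and changing some letters $\sE$ to $\sA$.

\textbf{The hard instance.} Fix $r\ge2$ and a pattern $w$ of length $n$, and let $N=2n$. Let $\sigma$ be a nondecreasing function that equals $\frac12a_+^r$ for $a\le1$, is smooth on $(0,\infty)$, and is constant on $[2,\infty)$. Then $\sigma$ is bounded and has order $r$. Let $S$ be an antiderivative of $\sigma$, and put
\[
\phi_i(t)=\E_{\xi\sim P_i}[\sigma(\xi-t)],\qquad
k_\nu(t)=\frac12\int_0^1(\xi-t)_+^r\,\nu(\xi)\,d\xi.
\]
Set $e_j=1$ if $w_j=\sA$ and $e_j=0$ otherwise. Define $\tau_j(a;P)$ as the solution $t$ of
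\begin{equation}\label{eq:fixed}
t=\phi_{2j-1}(a)+e_j\,\phi_{2j}(t).
\end{equation}
Equivalently, it minimizes the $1$-strongly convex function
\begin{equation}\label{eq:hardloss}
t\mapsto\tfrac12t^2-t\,\phi_{2j-1}(a)+e_j\,\E_{\xi\sim P_{2j}}[S(\xi-t)].
\end{equation}
Let $t_0=0$ and $t_j(P)=\tau_j(t_{j-1}(P);P)$.

The chain $\mathcal H_w$ has $X=[0,1]$. It computes $t_1,\dots,t_{n-1}$ while carrying $x$ along. Its last stage solves \eqref{eq:fixed} for $j=n$ and $a=t_{n-1}$, with the right side multiplied by $\sin^2(\pi x/2)$. Thus
\begin{equation}\label{eq:endpoints}
\Phi_P(1)-\Phi_P(0)=t_n(P).
\end{equation}
This chain has pattern $w$, batch size one, order $r$, and dimensions at most two. When $r=2$ and $w=\sA\sE^T$ with $T\ge1$, it is an instance of \eqref{eq:problem} satisfying the assumptions of \cite{CBG}.

\begin{lemma}\label{lem:instance}
The map $\tau_j$ is $C^1$ in $(a,P)$ and depends on $P$ only through $P_{2j-1}$ and $P_{2j}$. For $a\in[0,1)$ we have $\tau_j\in(0,1)$, and its derivative in $P$ is
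\begin{equation}\label{eq:dtau}
d\tau_j[\nu]=c\,k_\nu(a)\quad(\nu\in V_{2j-1}),\qquad
d\tau_j[\nu]=e_j\,c\,k_\nu(\tau_j)\quad(\nu\in V_{2j}),
\end{equation}
where $c=(1-e_j\phi_{2j}'(\tau_j))^{-1}>0$. Moreover, for every $\varphi\in C_c^\infty(0,1)$,
\begin{equation}\label{eq:invert}
\nu_\varphi:=\frac{2(-1)^{r+1}}{r!}\varphi^{(r+1)}\quad\text{satisfies}\quad\int\nu_\varphi=0\quad\text{and}\quad k_{\nu_\varphi}=\varphi.
\end{equation}
\end{lemma}
\begin{proof}
Each $\phi_i$ is nonincreasing, takes values in $(0,1/2)$ on $[0,1)$, and vanishes at $1$. The left side of \eqref{eq:fixed} is therefore smaller than the right side at $t=0$ and larger at $t=1$. The implicit function theorem gives differentiability and \eqref{eq:dtau}. Repeated integration by parts gives \eqref{eq:invert}.
\end{proof}

\section{Main Result}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $r\ge2$ be an integer, and let $w$ and $v$ be patterns.
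\begin{itemize}
\item[a)] If $w\preceq v$, every chain with pattern $w$ satisfying Assumptions~\ref{as:batch} and~\ref{as:order} is reformulated by a chain with pattern $v$ satisfying the same assumptions.
\item[b)] If $w\not\preceq v$, no chain with pattern $v$ satisfying Assumption~\ref{as:weak} reformulates $\mathcal H_w$.
\end{itemize}
\end{theorem}

\noindent\textbf{Consequences for problem \eqref{eq:problem}.} Take $r=2$. Since $\sA\sE^{T+1}\not\preceq\sA\sE^T$, the class \eqref{eq:problem} grows strictly with $T$. Since $\sE^{T+1}\preceq\sA\sE^T$ but $\sE^{T+2}\not\preceq\sA\sE^T$, its lower level can replace exactly one level of nesting. Conversely, $\sA\sE\not\preceq\sE^D$ for every $D$, so no number of nested expectations replaces the lower level. Thus the single instance $\mathcal H_{\sA\sE\sE}$ is neither a standard bi-level problem nor a nested composition of any depth. Finally, $\sA\sE^T\not\preceq\sE^D\sA\sE^{T-1}$, so a level above the minimization cannot be traded for any number of levels below it.

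\medskip
\noindent\textbf{Sharpness.} The hierarchy in $T$ disappears if the reformulation may lose one derivative.

\begin{theorem}\label{thm:collapse}
Let $r\ge2$. Consider a chain with pattern $\sA\sE^T$ satisfying Assumptions~\ref{as:batch} and~\ref{as:order}, whose maps $f_j$ are bounded uniformly in $u$ and $P$. Then $(u_1,\dots,u_{T+1})$ is the output of a single $\sA$-stage with batch size $2b$ and order $r-1$.
\end{theorem}

The upper level is then a coordinate projection. The new lower-level objective is uniformly $C^{r-1,1}$ in $y$, and Theorem~\ref{thm:main} shows that it cannot in general be made uniformly $C^r$.

\medskip
\noindent\textbf{Approximate reformulations.} The parameters of an approximate reformulation must degenerate as its error tends to zero.

\begin{corollary}\label{cor:approx}
Let $r\ge2$, $w\not\preceq v$ and $L<\infty$. Consider the chains with pattern $v$ satisfying Assumptions~\ref{as:batch} and~\ref{as:order} in which the dimensions, batch size, Lipschitz constants, inverse strong convexity moduli, $\|f_j(0;P)\|$ and $\|\nabla_yg_j(0,0;P)\|$ are at most $L$. There is $\epsilon>0$ such that the objective $\tilde\Phi$ of any such chain and the objective $\Phi$ of $\mathcal H_w$ satisfy
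\[
\sup_{P\in\cP}\ \sup_{x\in[0,1]}|\nabla\tilde\Phi_P(x)-\nabla\Phi_P(x)|\ge\epsilon.
\]
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}
We will shrink the set of distributions one stage at a time. On the remaining set, all outputs computed so far will be constant, while some $t_j$ still varies.

Call $y:\cP\to\R^q$ a \emph{solution map} if $y(P)=\argmin g(\cdot\,;P)$, where $g$ is as in Assumption~\ref{as:weak} with its input $u$ fixed. By \eqref{eq:trick}, every polynomial is a solution map. By \eqref{eq:hardloss}, so is $\tau_j(a;\cdot)$. A pair of solution maps is a solution map, obtained by adding the objectives in separate variables. For $\nu\in V$ define
\[
\ell_{P,\nu}(y)=\frac{d}{d\lambda}\,g(y;P+\lambda\nu)\Big|_{\lambda=0}.
\]

\begin{lemma}\label{lem:solution}
Every solution map has the following properties.
\begin{itemize}
\item[a)] For each finite-dimensional $W\subset\mathbb B$, there are finitely many $Q_\alpha\in\cP\cap W$ and polynomials $p_\alpha$ on $W$ such that
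\begin{equation}\label{eq:interp}
\ell_{P,\nu}=\sum_\alpha p_\alpha(P)\,\ell_{Q_\alpha,\nu}\qquad\text{for all }P\in\cP\cap W,\ \nu\in V.
\end{equation}
\item[b)] The map $y$ is $C^1$. With $H_P=\nabla^2g(y(P);P)\succ0$,
\begin{equation}\label{eq:dy}
dy_P[\nu]=-H_P^{-1}\nabla\ell_{P,\nu}(y(P)).
\end{equation}
\item[c)] On every ball, the derivatives up to order $r$ of the functions $\ell_{P,\nu}$ are bounded and equicontinuous, uniformly over $P\in\cP$ and $\nu\in V_i$ with $\|\nu\|_1\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
a) The restrictions to $\cP\cap W$ of polynomials of degree at most $d$ form a finite-dimensional space. Point evaluations span its dual. Choose a basis of evaluations at points $Q_\alpha$, and let $p_\alpha$ be the dual basis. For fixed $y$ and $\nu$, the function $P\mapsto\ell_{P,\nu}(y)$ lies in this space, because $g(y;\cdot)$ is a polynomial on $\cP\cap(W+\R\nu)$. This gives \eqref{eq:interp}.

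b) The same interpolation formula shows that $P\mapsto g(\cdot\,;P)$ is a bounded polynomial with values in $C^r(K)$, for any closed ball $K$. Restricting it to segments shows that its first and second derivatives in a direction $\nu$ are $O(\|\nu\|_\infty)$ and $O(\|\nu\|_\infty^2)$, locally uniformly in $P$. By polarization, it is Fr\'echet differentiable with a locally Lipschitz derivative. Since $r\ge2$, the map $(y,P)\mapsto\nabla g(y;P)$ is $C^1$, and the implicit function theorem applies.

c) For $0\ne\nu\in V_i$, let $P^\pm\in\cP$ be obtained by replacing $P_i$ with $\frac12+\nu_\pm/\|\nu\|_1$. Then $\nu=\|\nu\|_1(P^+-P^-)$, so
\[
\ell_{P,\nu}=\|\nu\|_1\big(\ell_{P,P^+-P}-\ell_{P,P^--P}\big).
\]
Each term in parentheses is the derivative at zero of a polynomial $\lambda\mapsto g(\cdot\,;(1-\lambda)P+\lambda P^\pm)$ of degree at most $d$. That derivative is a fixed linear combination of the values at $\lambda=0,1/d,\dots,1$. The claim follows from Assumption~\ref{as:weak}.
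\end{proof}

The sets kept by the adversary are curved in general. A \emph{cell} is a nonempty $C^1$ submanifold $\cM\subset\cP$ of finite codimension whose tangent spaces satisfy
\begin{equation}\label{eq:cell}
\bigcap_{P\in\cM\cap W}\cT_P\cM\ \text{ has finite codimension in }V\quad\text{for every finite-dimensional }W\subset\mathbb B.
\end{equation}
The set $\cP$ is a cell, and so is every nonempty open subset of a cell. A $C^1$ function $m$ is \emph{free} on $\cM$ if $dm_P$ is nonzero on $\cT_P\cM$ for every $P\in\cM$. A free function is not constant.

Near a point $P_0$, a cell is a graph over $\cT_{P_0}\cM$ with values in a finite-dimensional complement. Hence, given $\eta_1,\dots,\eta_\rho\in\cT_{P_0}\cM$, there are a finite-dimensional $W$ and a $C^1$ map $\theta\mapsto P_\theta\in\cM\cap W$, defined near $0\in\R^\rho$, whose partial derivatives at $0$ are the $\eta_j$. We call such a map a \emph{slice}.

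For a cell $\cM$ and a solution map $y$, let $\cO(\cM,y)$ be the set of $P\in\cM$ where the rank of $dy_P$ on $\cT_P\cM$ is largest. This set is nonempty and open in $\cM$.

\begin{lemma}\label{lem:fiber}
Let $\cM$ be a cell, $y$ a solution map, and $s:\cP\to\R$ a $C^1$ function. Suppose that $dy_P[\nu]=0$ and $ds_P[\nu]\ne0$ for some $P\in\cO(\cM,y)$ and $\nu\in\cT_P\cM$. Then $\cM$ contains a cell on which $y$ is constant and $s$ is free.
\end{lemma}
\begin{proof}
Let $\bar y=y(P)$ and $\mathcal N=\{Q\in\cO(\cM,y):y(Q)=\bar y\}$. The rank of $y$ is finite and constant on $\cO(\cM,y)$. Locally, a maximal set of coordinates of $y$ with independent differentials is part of a chart, and the other coordinates of $y$ are functions of these. Thus $\mathcal N$ is a $C^1$ submanifold of finite codimension, with $\cT_Q\mathcal N=\cT_Q\cM\cap\ker dy_Q$.

By \eqref{eq:interp} and \eqref{eq:dy}, the finitely many linear conditions $\nabla\ell_{Q_\alpha,\eta}(\bar y)=0$ imply $dy_Q[\eta]=0$ for every $Q\in\mathcal N\cap W$. Hence $\mathcal N$ satisfies \eqref{eq:cell}. The subset on which $ds_Q$ is nonzero on $\cT_Q\mathcal N$ is open and contains $P$.
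\end{proof}

The next lemma shows that an expectation stage cannot determine the solution of a fixed-point equation such as \eqref{eq:fixed}.

\begin{lemma}\label{lem:stay}
Let $m:\cP\to(0,1)$ be $C^1$ and free on a cell $\cM$. Suppose that, for some $i$ and some positive function $c$,
\[
dm_P[\nu]=c(P)\,k_\nu(m(P))\qquad\text{for all }P\in\cM,\ \nu\in V_i.
\]
Then, for every polynomial $f:\cP\to\R^q$, there is a cell in $\cM$ on which $f$ is constant and $m$ is free.
\end{lemma}
\begin{proof}
Choose a one-dimensional slice $P_\theta$ in $\cO(\cM,f)$ along which $m$ is not constant. The values $m(P_\theta)$ cover an open interval $I$. By \eqref{eq:cell} and \eqref{eq:interp}, the directions $\nu\in V_i$ with
\[
\nu\in\cT_{P_\theta}\cM\quad\text{and}\quad df_{P_\theta}[\nu]=0\qquad\text{for all }\theta
\]
form a subspace of finite codimension. Since $C_c^\infty(I)$ is infinite-dimensional, this subspace contains $\nu_\varphi$ for some nonzero $\varphi\in C_c^\infty(I)$. Pick $\theta$ with $\varphi(m(P_\theta))\ne0$. Then $dm_{P_\theta}[\nu_\varphi]\ne0$ by \eqref{eq:invert}, and Lemma~\ref{lem:fiber} applies.
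\end{proof}

We now come to the central step. One minimization cannot determine both a point $m$ and the value of an unknown expectation at $m$.

\begin{lemma}\label{lem:loop}
Let $y$ be a solution map, and let $m:\cP\to(0,1)$ be a coordinate of $y$ that is free on a cell $\cM$. Let $s:\cP\to\R$ be $C^1$. Suppose that there are a subspace $V^0$ of finite codimension in some $V_i$ and a continuous positive function $c$ such that
\begin{equation}\label{eq:read}
dm_P[\nu]=0,\qquad ds_P[\nu]=c(P)\,k_\nu(m(P))\qquad\text{for all }P\in\cM,\ \nu\in V^0.
\end{equation}
Then $\cM$ contains a cell on which $y$ is constant and $s$ is free.
\end{lemma}
\begin{proof}
Suppose not, and write $\cO=\cO(\cM,y)$. By Lemma~\ref{lem:fiber}, and because $m$ is a coordinate of $y$,
\begin{equation}\label{eq:contra}
ds_P\text{ and }dm_P\text{ vanish on }\cT_P\cM\cap\ker dy_P\qquad\text{for every }P\in\cO.
\end{equation}

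\emph{Step 1: two vector fields.} Let $\rho\ge1$ be the rank of $y$ on $\cO$. Choose a slice $P_\theta\in\cO\cap W$, defined on a neighborhood of a closed ball $\Theta\subset\R^\rho$ centered at $0$, such that $y_\theta:=y(P_\theta)$ has a Jacobian $J_\theta$ of rank $\rho$. Put $\hat m(\theta)=m(P_\theta)$ and $\hat s(\theta)=s(P_\theta)$.

For each $\nu\in\cT_{P_\theta}\cM$, there is a unique $a\in\R^\rho$ with $dy_{P_\theta}[\nu]=J_\theta a$. Applying \eqref{eq:contra} to $\nu-\sum_ja_j\partial_jP_\theta$ gives
\begin{equation}\label{eq:factor}
dm_{P_\theta}[\nu]=\ip{\nabla\hat m}{a},\qquad ds_{P_\theta}[\nu]=\ip{\nabla\hat s}{a}.
\end{equation}
In particular $\nabla\hat m\ne0$, since $m$ is free. Multiplying \eqref{eq:dy} by $J_\theta^\top H_{P_\theta}$ gives
\begin{equation}\label{eq:a}
a=-B_\theta^{-1}\omega_\nu(\theta),\qquad B_\theta:=J_\theta^\top H_{P_\theta}J_\theta\succ0,\qquad
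\omega_\nu(\theta):=J_\theta^\top\nabla\ell_{P_\theta,\nu}(y_\theta).
\end{equation}
Define continuous vector fields on $\Theta$, none of which depends on $\nu$, by
\[
U=\frac{B_\theta^{-1}\nabla\hat m}{\ip{\nabla\hat m}{B_\theta^{-1}\nabla\hat m}},\qquad
Z_0=-\frac{B_\theta^{-1}\nabla\hat s}{c(P_\theta)},\qquad
Z=Z_0-\ip{\nabla\hat m}{Z_0}\,U.
\]
The space $V^1=V^0\cap\bigcap_{\theta\in\Theta}\cT_{P_\theta}\cM$ has finite codimension in $V_i$ by \eqref{eq:cell}. For $\nu\in V^1$, equations \eqref{eq:read}, \eqref{eq:factor} and \eqref{eq:a} yield
\begin{equation}\label{eq:fields}
\ip{\nabla\hat m}{U}=1,\qquad\ip{\nabla\hat m}{Z}=0,\qquad
\ip{\omega_\nu}{U}=0,\qquad\ip{\omega_\nu}{Z}=k_\nu(\hat m).
\end{equation}

\emph{Step 2: short loops have small circulation.} Take $Q_\alpha$ and $p_\alpha$ from \eqref{eq:interp}. Let $V^2$ consist of those $\nu\in V^1$ for which all derivatives of orders $1,\dots,r$ of all the functions $\ell_{Q_\alpha,\nu}$ vanish at $y_0$. These are finitely many linear conditions, so $V^2$ has some finite codimension $\kappa$ in $V_i$. By Taylor's theorem and Lemma~\ref{lem:solution}c),
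\[
\|\nabla\ell_{Q_\alpha,\nu}(y_\theta)\|\le\|\nu\|_1\,o(\|\theta\|^{r-1}),\qquad\text{uniformly in }\nu\in V^2.
\]
The function $\psi_\nu(\theta)=\ell_{P_0,\nu}(y_\theta)$ is $C^1$, and
\[
\omega_\nu(\theta)-\nabla\psi_\nu(\theta)
=J_\theta^\top\sum_\alpha\big(p_\alpha(P_\theta)-p_\alpha(P_0)\big)\nabla\ell_{Q_\alpha,\nu}(y_\theta).
\]
The right side has norm at most $\|\nu\|_1\,o(\|\theta\|^r)$. A gradient integrates to zero around a loop. Therefore, for every fixed $C$, as $h\to0$,
\begin{equation}\label{eq:small}
\Big|\oint_\gamma\ip{\omega_\nu}{d\theta}\Big|\le\|\nu\|_1\,o(h^{r+1}),
\end{equation}
uniformly over $\nu\in V^2$ and closed piecewise $C^1$ curves $\gamma$ through $0$ of length at most $Ch$.

\emph{Step 3: a short loop with large circulation.} Let $M=\kappa+\rho+1$ and $m_0=\hat m(0)$. Fix $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$. All implied constants below are independent of $h$, $z$ and $\nu$. For small $h>0$ and $z\in\R^M$, the function
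\[
\varphi_z(t)=h^r\sum_{j=1}^Mz_j\,\varphi\Big(\frac{t-m_0}{h}-j\Big)
\]
is supported in $(0,1)$. By \eqref{eq:invert}, the direction $\nu_z:=\nu_{\varphi_z}\in V_i$ is linear in $z$ and satisfies
\begin{equation}\label{eq:bumps}
\|\nu_z\|_1=O(\|z\|),\qquad k_{\nu_z}(m_0+jh)=h^rz_j\quad(1\le j\le M).
\end{equation}
The subspace $R_h=\{z:\nu_z\in V^2\}$ has dimension at least $\rho+1$.

Choose smooth fields $\tilde U$ and $\tilde Z$ within $h^{r+1}$ of $U$ and $Z$, uniformly on $\Theta$. For $\|z\|=1$, define a path $\gamma_z$ from $0$ as follows. For $j=1,\dots,M$ in turn, follow $\tilde U$ for time $h$ and then follow $z_j\tilde Z$ for time $h$. The path has length $O(h)$, so it stays in $\Theta$ when $h$ is small. Its endpoint is continuous in $z$, because the fields are smooth.

By the first two identities in \eqref{eq:fields}, $\hat m=m_0+jh+O(h^{r+2})$ along the $j$-th $\tilde Z$-segment. Also $\|\omega_\nu\|=O(\|\nu\|_1)$ on $\Theta$ by Lemma~\ref{lem:solution}c), and $k_\nu$ is $r\|\nu\|_1$-Lipschitz on $[0,1]$. The last two identities in \eqref{eq:fields} therefore give
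\begin{equation}\label{eq:path}
\int_{\gamma_z}\ip{\omega_\nu}{d\theta}=h\sum_{j=1}^Mz_j\,k_\nu(m_0+jh)+O(h^{r+2})\,\|\nu\|_1\qquad\text{for all }\nu\in V^2.
\end{equation}

The Borsuk--Ulam theorem states that every continuous map from the $\rho$-dimensional sphere to $\R^\rho$ takes equal values at some pair of antipodal points \cite{Mat}. Apply it to the endpoint map on the unit sphere of a $(\rho+1)$-dimensional subspace of $R_h$. We obtain a unit vector $z\in R_h$ such that $\gamma_z$ and $\gamma_{-z}$ have the same endpoint. Let $\gamma$ be $\gamma_z$ followed by the reverse of $\gamma_{-z}$. Using \eqref{eq:path} on both paths with the same direction $\nu=\nu_z\in V^2$, and then \eqref{eq:bumps}, we get
\[
\oint_\gamma\ip{\omega_{\nu_z}}{d\theta}=2h^{r+1}+O(h^{r+2}).
\]
Since $\|\nu_z\|_1=O(1)$, this contradicts \eqref{eq:small} for small $h$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
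a) To change $\sE$ to $\sA$, use \eqref{eq:trick}. The new stage has $\nabla_yg=y-f(u;P)$, so its order and batch size are unchanged. For an inserted letter, use the identity map, written as a minimization if necessary.

b) Suppose that a chain with pattern $v=v_1\cdots v_D$ reformulates $\mathcal H_w$. Run it side by side at $x=0$ and $x=1$, and let $u_l(P)$ be the pair of outputs of stage $l$. These pairs are computed by stages of the same types, which satisfy Assumption~\ref{as:weak}. By \eqref{eq:endpoints}, $t_n(P)$ is a function of $u_D(P)$.

We claim that for each $l=0,\dots,D$ there are an index $j\le n$ and a cell $\cM$ such that
\begin{equation}\label{eq:invariant}
u_0,\dots,u_l,t_0,\dots,t_{j-1}\text{ are constant on }\cM,\quad
t_j\text{ is free on }\cM,\quad
w_1\cdots w_{j-1}\preceq v_1\cdots v_l.
\end{equation}
For $l=0$ take $j=1$ and $\cM=\cP$. The function $t_1$ is free by \eqref{eq:dtau}, since $k_\nu(0)=\frac12\int\xi^r\nu$ is nonzero for some $\nu\in V_1$.

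Assume \eqref{eq:invariant} for some $l<D$, and denote the constant values of $u_l$ and $t_{j-1}$ by $\bar u$ and $\bar t$. Let $y'(P)$ be the output of stage $l+1$ at the fixed input $\bar u$, and let $m(P)=\tau_j(\bar t;P)$. Both are solution maps. On $\cM$ they agree with $u_{l+1}$ and $t_j$, respectively. There are two cases.

If $w_j=\sA$ and $v_{l+1}=\sE$, then $y'$ is a polynomial. By \eqref{eq:dtau}, Lemma~\ref{lem:stay} applies with $i=2j$. It gives \eqref{eq:invariant} for $l+1$ with the same $j$.

Otherwise $w_1\cdots w_j\preceq v_1\cdots v_{l+1}$, and so $j<n$ because $w\not\preceq v$. Let $s(P)=\tau_{j+1}(m(P);P)$, which agrees with $t_{j+1}$ on $\cM$. The map $m$ does not depend on $P_{2j+1}$. Hence \eqref{eq:dtau} gives \eqref{eq:read} with $V^0=V_{2j+1}$. Lemma~\ref{lem:loop}, applied to the solution map $y=(y',m)$, gives \eqref{eq:invariant} for $l+1$ and $j+1$. This proves the claim.

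If $j<n$ after stage $D$, repeat the last application of Lemma~\ref{lem:loop}, with $y=m$ alone, until $j=n$. We obtain a cell on which $u_D$ is constant and $t_n$ is free. This contradicts the fact that $t_n$ is a function of $u_D$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:collapse} and Corollary~\ref{cor:approx}}
The construction uses the standard two-sample estimate of a squared expectation (see \cite{CFMW}). A cutoff makes the resulting penalty compatible with global strong convexity.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:collapse}}]
We absorb the $\sE$-stages one at a time. Suppose that the outputs absorbed so far form the minimizer $z^*$ of a $\mu$-strongly convex function $g(x,\cdot\,;P)$ whose gradient in $z$ has order $r-1$. Regard the next stage as a map $f(z)=\E[F(z;\xi)]$ of order $r$, with $\|f\|\le R$.

Let $\pi_0$ be a smooth, compactly supported map that equals the identity on the ball of radius $2$. Put $\pi(u)=\Lambda\pi_0(u/\Lambda)$, with $\Lambda\ge R$ so large that $R\sup_u\|\nabla^2\pi(u)\|\le1/2$. With independent batches $\xi$ and $\xi'$, define
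\begin{align*}
\Omega(z,u)&=\tfrac12\|u\|^2-\ip{\pi(u)}{f(z)}+\tfrac12\|f(z)\|^2\\
&=\E\Big[\tfrac12\|u\|^2-\ip{\pi(u)}{F(z;\xi)}+\tfrac12\ip{F(z;\xi)}{F(z;\xi')}\Big].
\end{align*}
This function is $\frac12$-strongly convex in $u$. Both $\Omega$ and $\nabla_u\Omega$ vanish at $u=f(z)$. Hence $\Omega\ge0$, with equality exactly when $u=f(z)$. Writing $\nabla$ for the transposed Jacobian, we have
\[
\nabla_u\Omega=u-\nabla\pi(u)f(z),\qquad\nabla_z\Omega=\nabla f(z)\big(f(z)-\pi(u)\big).
\]
Apart from the term $u$, these are products of bounded maps of order $r-1$. So $\nabla\Omega$ has order $r-1$. Let $L\ge1$ be a Lipschitz constant for it. For the increments between any two points,
\[
\ip{\Delta\nabla\Omega}{(\Delta z,\Delta u)}
\ge\tfrac12\|\Delta u\|^2-2L\|\Delta u\|\|\Delta z\|-L\|\Delta z\|^2
\ge\tfrac14\|\Delta u\|^2-5L^2\|\Delta z\|^2.
\]
With $\delta=\mu/(10L^2)$, the function $g(x,z;P)+\delta\,\Omega(z,u)$ is therefore strongly convex in $(z,u)$, with modulus $\min\{\mu/2,\delta/4\}$. Its minimizer is $(z^*,f(z^*))$. The constants $\Lambda$ and $\delta$ do not depend on $P$, and the same two batches serve for every added term. After $T$ steps we obtain the required stage.
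\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:approx}}]
Otherwise there is a sequence of such chains, with common dimensions, whose errors tend to zero. Subtract $g_j(u,0;P)$ from each $g_j(u,y;P)$, which does not change any minimizer. At each fixed argument, all $f_j$ and $g_j$ are now bounded uniformly in $P$ and along the sequence. Take their pointwise limits along a free ultrafilter.

The interpolation formula in the proof of Lemma~\ref{lem:solution}a) passes to the limit, so the limits are polynomials in $P$ of degree at most $NL$. For each $P$, the Arzel\`a--Ascoli theorem shows that $f_j$ and $\nabla_yg_j$ converge locally uniformly, together with their derivatives up to order $r-1$. The Lipschitz constants and strong convexity moduli are preserved. Thus the limit chain satisfies Assumption~\ref{as:weak}. By strong convexity and induction over the stages, its outputs are the limits of the outputs. It therefore reformulates $\mathcal H_w$, contradicting Theorem~\ref{thm:main}b).
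\end{proof}

\section{Application to Robust Feature Learning}\label{sec:robust}
The feature learning problem of \cite{CBG} fits a linear last layer by least squares. It then evaluates the squared residual by the case $r=2$ of the mean--semideviation risk
\[
\mathcal R_r(P)=\E_P[\xi]+\lambda\Big(\E_P\big[(\xi-\E_P[\xi])_+^r\big]\Big)^{1/r},\qquad\lambda>0.
\]
Here both expectations use the same source, so we take $N=1$.

\begin{corollary}\label{cor:risk}
Let $r\ge2$ be an integer. The risk $\mathcal R_r$ is a function of the minimizer of a strongly convex two-sample loss on $\R^2$ whose gradient has order $r-1$. It is not a function of the minimizer of any loss of weak order $r$, whatever the dimension and the number of samples.
\end{corollary}
\begin{proof}
Let $m=\E_P[\xi]$ and $s=\E_P[\sigma(\xi-m)]$, so that $\mathcal R_r=m+\lambda(2s)^{1/r}$. For the first claim, compute $m$ by \eqref{eq:trick} and apply Theorem~\ref{thm:collapse} with $T=1$.

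For the second, let $y'$ be any solution map. The mean is free on $\cP$, and \eqref{eq:read} holds with $c=1$ and $V^0=\{\nu\in V_1:\int\xi\nu=0\}$. Lemma~\ref{lem:loop} with $y=(y',m)$ gives a cell on which $y'$ and $m$ are constant and $s$ is not. Hence $\mathcal R_r$ is not a function of $y'$.
\end{proof}

To relate this to feature learning, take the constant feature $1$ and the response $Y=\pm\sqrt\xi$ with an independent fair sign. The least-squares coefficient is zero, the squared residual is $\xi$, and the objective of \cite{CBG} equals $\mathcal R_2(P)$. Averaging over the signs turns any loss on batches of $Y$ into a loss on batches of $\xi$. Consequently, no lower level satisfying the usual Lipschitz Hessian assumption uniformly in $P$ can supply this objective to a deterministic upper level.

\section{Conclusion}
Under the standard smoothness assumptions, the pattern of expectations and minimizations in a stochastic objective cannot in general be shortened or reordered. The class \eqref{eq:problem} thus contains problems that are neither bi-level nor compositional, and it grows with every level. For bounded levels, flattening it costs exactly one derivative.

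These results concern reformulations that keep the decision variable and use a fixed batch size. They are not lower bounds on oracle complexity. They also do not cover auxiliary upper-level decision variables or unbounded random batches. Extending the classification to those settings, and finding the rate at which the parameters in Corollary~\ref{cor:approx} must grow, remain open.

\end{document}
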